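# Tight Bounds on Linear and Semidefinite Formulations of 2-Stage Stochastic IPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a linear or semidefinite program must be to describe the integer hull of a 2-stage stochastic integer program with $n$ blocks and largest entry $\Delta$. For nonnegative one-row blocks with identical first stage, Jansen, Pirotton, Tutas and Wambsganz left a gap between a running time of $O(n\cdot 3^\Delta)$ and a lower bound of $2^{\Omega(\Delta^{1/2-\varepsilon})}$ under ETH. We prove, without any hypothesis, that the right exponent for formulations is $\Delta$. An explicit program with at most $\Delta^2$ blocks needs semidefinite formulations of size $2^{\Omega(\Delta)}$. For a random objective with entries in $\{0,1,2\}$, smaller relaxations of it do essentially no better than solving groups of blocks separately.

For a fixed number $r$ of rows per block, a fixed number $s$ of first-stage variables, and $\Delta^{O(1)}$ blocks and columns, the worst-case size is $2^{\Theta(s\Delta^r)}$, with constants depending on $r$. For fixed block dimensions, we also treat every family of second-stage matrices whose columns generate $\mathbb Z^r$. Up to factors polynomial in $n$ and $\Delta$, the worst-case size is $\kappa^{\Theta(s)}$, where $\kappa$ is the least common multiple of the circuit entries. A similar result holds for mixing sets. All bounds concern the size of formulations, not the running time of arbitrary algorithms.

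**2012 ACM Subject Classification** Theory of computation → Integer programming

**Keywords and phrases** 2-stage, extended formulations, semidefinite programming, mixing set, Chinese remaindering

## 1 Introduction

An integer linear program

$$\min\{c^Tz:\ \mathcal Az=b,\ z\ge 0,\ z\text{ integral}\}\tag{1}$$

is a linear program over its *integer hull*, the convex hull of its feasible points. A standard way to exploit structure is to describe this hull, or a close approximation of it, with auxiliary variables. A *semidefinite formulation of size $R$* of a set $K$ is a description

$$K=\pi(Q),\qquad Q=\{z\in E:\ \mathcal L(z)\succeq0\}.\tag{2}$$

Here $E$ is an affine space, $\pi$ is an affine map, and $\mathcal L$ is an affine map into the symmetric $R\times R$ matrices. A *linear formulation* with $R$ inequalities is the case of diagonal $\mathcal L$. We write $\operatorname{sxc}(K)\le\operatorname{xc}(K)$ for the smallest sizes. A *relaxation* of (1) is a set of the form (2) that contains the integer hull.

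The model covers unions over guessed values, lift-and-project hierarchies and many dynamic programs [21]. The coefficients may be arbitrary reals, and finding the formulation is free. The formulation may not depend on $c$.

### Two-stage Integer Linear Programming

A *2-stage stochastic* program has the constraints

$$A_ix+B_iy^{(i)}=b_i\quad(i=1,\dots,n),\qquad x\in\mathbb Z^s_{\ge0},\quad y^{(i)}\in\mathbb Z^t_{\ge0}.$$

The blocks are $A_i\in\mathbb Z^{r\times s}$ and $B_i\in\mathbb Z^{r\times t}$, and $\Delta\ge2$ bounds their entries in absolute value. Jansen, Pirotton, Tutas and Wambsganz [16] studied nonnegative blocks with one row and identical first stage:

$$Ax+B_iy^{(i)}=b_i\quad(i=1,\dots,n),\qquad A\in\mathbb Z_{\ge0}^{1\times s},\quad B_i\in\mathbb Z_{\ge0}^{1\times t}.\tag{♠}$$

They optimize over (♠) in time $O(n\cdot3^\Delta)$ by trying about $\operatorname{lcm}(1,\dots,\Delta)$ values of $Ax$. Their lower bound under the Exponential Time Hypothesis (ETH) has only $\Delta^{1/2-\varepsilon}$ in the exponent.

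Recent algorithms for general 2-stage programs also enumerate residues of $x$ modulo a large common multiple [8, 10, 20]. It is natural to ask whether a stronger convex relaxation could replace this enumeration. We show that it could save at most a constant factor in the exponent.

### Our contribution

Throughout, $\delta>0$ is an absolute constant, which we have not optimized. Let $M$ be the product of the primes in $(\Delta/2,\Delta]$ and let $N=\lceil M^{1/16}\rceil$. Our hard program $\mathcal I_\Delta$ has the form (♠) with $s=1$, $t=2$ and $n\le\Delta^2$:

$$x+p\,y_{p,j}+w_{p,j}=N-1+j\qquad(p\in(\Delta/2,\Delta]\text{ prime},\ 0\le j<p).$$

▶ **Theorem 1.** *For large $\Delta$, every semidefinite formulation of the integer hull of $\mathcal I_\Delta$ has size at least $2^{\delta\Delta}$. The integer hull of every program of the form* (♠) *with $s,t\le\Delta$ has a linear formulation of size $O(3^\Delta n^2)$.*

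The lower bound survives approximation, random objectives and the use of integer variables. Let OPT denote the optimum of $\mathcal I_\Delta$. Let DEC be the lower bound obtained by giving the blocks of each prime their own copy of $x$. It can be computed in polynomial time.

▶ **Theorem 2.** *The following hold for large $\Delta$.*

*(a) There is a distribution of objectives with entries in $\{0,1,2\}$ such that, for every fixed relaxation $K$ of $\mathcal I_\Delta$ of size at most $2^{\delta\Delta}$, with probability at least $1-2^{-\delta\Delta}$,*

$$\mathrm{OPT}-\mathrm{DEC}=\Omega(\Delta^2/\log\Delta)\quad\text{and}\quad \inf_{z\in K}c^Tz\le \mathrm{DEC}+2^{-\delta\Delta}(\mathrm{OPT}-\mathrm{DEC}).$$

*(b)* (✂) *Every mixed-integer semidefinite formulation of the integer hull of $\mathcal I_\Delta$ of size at most $2^{\delta\Delta}$ has $\Omega(\Delta/\log\log\Delta)$ integer variables. With $O(\Delta)$ integer variables, polynomial size suffices.*

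The method extends to more rows and different first stages, where it determines the exact power of $\Delta$ in the exponent.

▶ **Theorem 3.** *If $\Delta^r$ is large enough in terms of $s$, there is a 2-stage program with $t=r+1$ and $n\le\Delta^{r(s+2)}$ whose integer hull $P$ satisfies $\operatorname{sxc}(P)\ge2^{\delta s\Delta^r}$. For $s=1$, its first-stage blocks are identical.*

*Conversely, fix $r$ and $s$. If $t\le\Delta^{O(1)}$, the integer hull $P$ of every 2-stage program satisfies $\operatorname{xc}(P)=O\big(3^{s(\sqrt r\Delta)^r}n^{s+1}\big)$.*

For $\Delta=2$, this is an unconditional lower bound that is doubly exponential in $r$.

We can also say which second-stage matrices cause large formulations. A *circuit* of $B$ is a nonzero integer vector in $\ker B$ with inclusion-minimal support and coprime entries. For a set $\mathcal B$ of matrices, let $\kappa(\mathcal B)$ be the least common multiple of the nonzero entries of all their circuits (see [12]).

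▶ **Theorem 4.** *Fix $r,s,t$. Let $\mathcal B$ be any set of integer $r\times t$ matrices with entries bounded by $\Delta$, and let $\kappa=\kappa(\mathcal B)$.*

*(a) If $\kappa$ is large enough, some program with all $B_i\in\mathcal B$, with $\Delta^{O(1)}$ blocks and with first-stage entries bounded by $\Delta^{O(1)}$ has an integer hull $P$ with $\operatorname{sxc}(P)\ge\kappa^{\delta s}$.*

*(b) Suppose the columns of each $B\in\mathcal B$ generate the lattice $\mathbb Z^r$. Then every program with all $B_i\in\mathcal B$ and first-stage entries bounded by $\Delta^{O(1)}$ satisfies $\operatorname{xc}(P)\le\kappa^s(n\Delta)^{O(1)}$.*

One application of (♠) named in [16] is the *mixing set* from production planning. For integers $b_i$ and positive integer *capacities* $q_i$, it is

$$\{(x,y)\in\mathbb R_{\ge0}\times\mathbb Z^n:\ x+q_iy_i\ge b_i\text{ for all }i\}.$$

▶ **Theorem 5.** *Let $\mathcal Q$ be a finite set of capacities with least common multiple $M$. The convex hull of every mixing set with $n$ rows and capacities in $\mathcal Q$ has a linear formulation of size $M+n+1$. If $M$ is large enough, one such set with $n=\sum_{q\in\mathcal Q}q$ rows needs semidefinite formulations of size at least $M^\delta$.*

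| Class | Known running time (dominant factor) | Known bound under ETH | Worst-case formulation size (this work) |
|---|---|---|---|
| Form (♠) | $3^\Delta$ [16] | $2^{\Omega(\Delta^{1/2-\varepsilon})}$ [16] | $2^{\Theta(\Delta)}$ |
| $r$ rows, $s$ first-stage variables | $2^{O(s(\sqrt r\Delta)^r+s^2\log s)}$ [20] | $2^{2^{\Omega(r+t)}}$ [15] | $2^{\Theta(s\Delta^r)}$ |

**Table 1** The last column holds for linear and for semidefinite formulations. It assumes $\Delta^{O(1)}$ blocks and columns. In its second row, $r$ and $s$ are fixed, $\Delta\to\infty$, and the constants depend on $r$.

### 1.1 Related Work

Klein [17] gave a doubly exponential algorithm for 2-stage programs, and Jansen, Klein and Lassota [15] gave a doubly exponential lower bound under ETH. Cslovjecsek et al. [8], Eisenbrand and Rothvoss [10] and Ligthart [20] showed that the second stage behaves convexly once a residue class of $x$ is fixed. Our upper bounds rest on the same periodicity and are the easy half of each theorem. Mixing sets have compact formulations when the capacities form a divisibility chain [7]. For general capacities, optimizing over them is NP-hard [9].

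Lower bounds on semidefinite formulations go through matrix factorizations [13, 14]. Lee, Raghavendra and Steurer [19] introduced the strategy that we follow, which is to approximate the square root of a factor by a function of low degree. Exponential bounds were recently obtained for matchings [22] and, by Kothari and Lin [18], for Boolean constraint satisfaction.

The closest earlier work is the preprint [24], which derives rank bounds from bounded independence. The bound in its Theorem 3.1 is exponential in the order of independence. There are only $O(\Delta/\log\Delta)$ primes up to $\Delta$, so a bound of that form, applied to the residues of $x$, stops at $2^{O(\Delta/\log\Delta)}$. It also cannot detect the sizes of the moduli, which Theorems 4 and 5 require. Our rank bound, Theorem 9, gains a fixed power of the alphabet size from each coordinate, for alphabets of arbitrary and unequal sizes.

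We borrow several further ideas. Truncating a planted density is the pseudo-calibration of Barak et al. [2], which Brown-Cohen and Raghavendra [5] applied to linear formulations. Lemma 10 is an elementary relative of the matrix hypercontractive inequality [3]. Rescaling a factorization is due to Briët, Dadush and Pokutta [4]. Theorem 2(b) combines the slicing method of Cevallos, Weltge and Zenklusen [6] with the flatness theorem of Reis and Rothvoss [23].

### 1.2 Overview

We use no reduction from a hard problem. Suppose that $x$ ranges over an interval much shorter than $M$. Then the residues of $x$ are strongly dependent as a whole, although any small group of them is almost uniform. We choose a random list of cheap residues for each modulus. Every $x$ in the interval misses many lists, but a small relaxation cannot certify this.

Section 2 collects the tools. Section 3 proves the statement about lists for abstract alphabets, and Section 4 applies it to 2-stage programs. The symbol (✂) marks statements whose proofs are in the appendix.

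## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and $[0,N)=\{0,\dots,N-1\}$. Passing to a face or to an affine image does not increase sxc. Adding an inequality increases it by at most one.

A bounded set $K$ satisfies $\dim K\le\operatorname{sxc}(K)^2$. Indeed, in (2) the map $\pi$ must be constant in every direction in which $\mathcal L$ is constant.

We need the following form of the factorization theorem [13, 14].

▶ **Lemma 6** (✂). *Let $K_1,\dots,K_J$ have semidefinite formulations of sizes $R_1,\dots,R_J$, and let $R=\sum_j(R_j+1)$. There are positive semidefinite $R\times R$ matrices $X(z)$ and $Y(f)$ such that $f(z)=\operatorname{tr}(X(z)Y(f))$ for all $z\in\bigcup_jK_j$ and all affine functions $f$ that are nonnegative on $\bigcup_jK_j$.*

For a matrix $Z$, let $\|Z\|_p$ be the $\ell_p$-norm of its singular values. These norms satisfy Hölder's inequality, and $\|\cdot\|_{4/3}$ is dual to $\|\cdot\|_4$. The next statement is a special case of Ando's inequality.

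▶ **Lemma 7** ([1]). *If $Z,Z'\succeq0$ and $p\ge1$, then $\|(Z^{1/2}-Z'^{1/2})^2\|_p\le\|Z-Z'\|_p$.*

A positive integer $\lambda$ is a *period* of $B$ if, whenever an integer vector is a combination of linearly independent columns of $B$, all coefficients lie in $\frac1\lambda\mathbb Z$.

▶ **Lemma 8** (✂). *Fix $r$ and $s$. If every $B_i$ has at most $t$ columns and period $\lambda$, then the integer hull $P$ satisfies*

$$\operatorname{xc}(P)\le\lambda^sn^{s+1}(t\Delta)^{O(\min\{t,\log\Delta\})}.$$

By the prime number theorem, both $\operatorname{lcm}(1,\dots,D)$ and the product of the primes up to $D$ are $e^{(1+o(1))D}$.

## 3 Random Lists

Let $\Omega=\Omega_1\times\dots\times\Omega_k$, where $d_i=|\Omega_i|\ge2$. Put $d_{\max}=\max_id_i$, and $d_T=\prod_{i\in T}d_i$ for $T\subseteq[k]$. Expectations over $a\in\Omega$ and $u\in\Omega_i$ are uniform unless a distribution is named.

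A *list* $S_i$ is a sequence of $\ell_i=\lceil d_i^{3/4}\rceil$ independent uniform elements of $\Omega_i$. Let $S=(S_1,\dots,S_k)$ consist of independent lists. Fix weights $\omega_i\ge0$ with sum $1$. The weight of the lists missed by $a\in\Omega$ is

$$F(a,S)=\sum_i\omega_i\,\mathbf 1[a_i\notin S_i].$$

Let $U\ge1$ and $0\le\gamma\le1$. A distribution $\mu$ on $\Omega$ is *$(U,\gamma)$-uniform* if, whenever $d_T\le U$, every value of $a_T=(a_i)_{i\in T}$ has probability between $(1-\gamma)/d_T$ and $(1+\gamma)/d_T$.

▶ **Theorem 9.** *Let $\mu$ be $(U,\gamma)$-uniform, let $\varepsilon>0$, and let $\mathcal G$ be a set of outcomes of $S$. Suppose that positive semidefinite $R\times R$ matrices satisfy*

$$F(a,S)-\varepsilon=\operatorname{tr}(X(a)Y(S))\qquad\text{for all }a\in\operatorname{supp}\mu,\ S\in\mathcal G.$$

*Then*

$$\Pr[S\in\mathcal G]\le3^k\gamma+4\varepsilon^{-1}\,72^k\,d_{\max}^2\,R^{5/4}\,U^{-1/32}.$$

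For $u\in\Omega_i$, let $\varphi_i(u,S_i)$ be $d_i/\ell_i$ times the number of occurrences of $u$ in $S_i$. This is the density of a list in which $u$ is planted at a random position. Put

$$\chi_i=\varphi_i-1,\qquad\chi_T(a,S)=\prod_{i\in T}\chi_i(a_i,S_i),\qquad\varphi(a,S)=\prod_i\varphi_i(a_i,S_i)=\sum_T\chi_T(a,S).$$

If $S_i=(u_1,\dots,u_{\ell_i})$, then every scalar or matrix function $\zeta$ on $\Omega_i$ satisfies

$$\mathbb E_u[\chi_i(u,S_i)\zeta(u)]=\frac1{\ell_i}\sum_{j=1}^{\ell_i}\big(\zeta(u_j)-\mathbb E\zeta\big).\tag{3}$$

In particular, $\mathbb E_u\chi_i(u,S_i)=0$.

### 3.1 Square Roots

Planting one random element hardly changes the mean of a matrix function, whatever the dimension of the matrices. Let $\sigma_i=3d_i^{-3/8}$.

▶ **Lemma 10.** *Let $Z(S_i)$ be symmetric matrices, and put $\bar Z=\mathbb E_{S_i}Z$ and $Z^u=\mathbb E_{S_i}[\varphi_i(u,S_i)Z]$. Then*

$$\mathbb E_u\|Z^u-\bar Z\|_{4/3}\le\sigma_i\big(\mathbb E\|Z\|_{4/3}^{4/3}\big)^{3/4}.$$

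**Proof.** By duality, choose symmetric matrices $\zeta(u)$ with $\|\zeta(u)\|_4\le1$ and $\operatorname{tr}(\zeta(u)(Z^u-\bar Z))=\|Z^u-\bar Z\|_{4/3}$. Let $C(S_i)$ be the matrix in (3). The left side of the claim equals $\mathbb E\operatorname{tr}(ZC)$. By Hölder's inequality, this is at most

$$\big(\mathbb E\|Z\|_{4/3}^{4/3}\big)^{3/4}\big(\mathbb E\operatorname{tr}C^4\big)^{1/4}.$$

The matrix $C$ is the average of $\ell_i$ independent matrices, each with mean zero and $4$-norm at most $2$. In the expansion of $\mathbb E\operatorname{tr}C^4$, a term vanishes if some index occurs exactly once. At most $3\ell_i^2$ terms remain, and each is at most $16/\ell_i^4$. Hence $\mathbb E\operatorname{tr}C^4\le48/\ell_i^2\le\sigma_i^4$. ◀

The next lemma is the core of the argument. It builds a square root one coordinate at a time and loses only a constant factor in each step.

▶ **Lemma 11.** *Let $Y(S)\succeq0$ be $R\times R$ matrices of trace at most $R$, and let $G(a)=\mathbb E_S[\varphi(a,S)Y(S)]$. Then $G(a)=H(a)^{\mathsf T}H(a)$ for a matrix function $H=\sum_{T\subseteq[k]}H_T$, where $H_T(a)$ depends only on $a_T$ and*

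$$\mathbb E_a\|H_T(a)\|_2^2\le6^kR^{5/4}d_T^{-1/8}.$$

**Proof.** Let $\mathbb R^{1+d_i}$ have the orthonormal basis consisting of $e_*$ and the vectors $e_u$ for $u\in\Omega_i$. Put $\eta_i=\sqrt{d_i\sigma_i}$ and

$$v_i(u)=e_*+\eta_ie_u,\qquad W_j(a)=I_R\otimes v_1(a_1)\otimes\dots\otimes v_j(a_j).$$

For $j=0,\dots,k$, we construct matrices $Z_j=Z_j(S_{j+1},\dots,S_k)\succeq0$ such that

$$W_j(a)^{\mathsf T}Z_jW_j(a)=\mathbb E_{S_1,\dots,S_j}\Big[\prod_{i\le j}\varphi_i(a_i,S_i)\,Y(S)\Big],\tag{4}$$

$$\big(\mathbb E\|Z_j\|_{4/3}^{4/3}\big)^{3/4}\le2^jR.\tag{5}$$

Start with $Z_0=Y$. Given $Z_{j-1}$, fix $S_{j+1},\dots,S_k$. Define $\bar Z$ and $Z^u$ from the function $S_j\mapsto Z_{j-1}$ as in Lemma 10. Both are positive semidefinite. Let

$$V=\bar Z^{1/2}\otimes e_*^{\mathsf T}+\eta_j^{-1}\sum_{u\in\Omega_j}\big((Z^u)^{1/2}-\bar Z^{1/2}\big)\otimes e_u^{\mathsf T},\qquad Z_j=V^{\mathsf T}V.$$

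We have $V(I\otimes v_j(u))=(Z^u)^{1/2}$. Therefore $W_j^{\mathsf T}Z_jW_j=W_{j-1}^{\mathsf T}Z^{a_j}W_{j-1}$, which gives (4).

The matrix $Z_j$ has the same nonzero eigenvalues as

$$VV^{\mathsf T}=\bar Z+\sigma_j^{-1}\,\mathbb E_u\big((Z^u)^{1/2}-\bar Z^{1/2}\big)^2.$$

Lemma 7, followed by Jensen's inequality and Lemma 10, yields

$$\|Z_j\|_{4/3}\le\|\bar Z\|_{4/3}+\sigma_j^{-1}\mathbb E_u\|Z^u-\bar Z\|_{4/3}\le2\big(\mathbb E_{S_j}\|Z_{j-1}\|_{4/3}^{4/3}\big)^{3/4}.$$

Raising this to the power $4/3$ and averaging over $S_{j+1},\dots,S_k$ gives (5).

Now let $H(a)=Z_k^{1/2}W_k(a)$, so that $H^{\mathsf T}H=G$. Let $J_T(a)$ be the tensor product of $I_R$ with the vectors $e_{a_i}$ in the positions $i\in T$ and $e_*$ in the other positions. Expanding $W_k$ gives $H=\sum_TH_T$ with

$$H_T(a)=\Big(\prod_{i\in T}\eta_i\Big)Z_k^{1/2}J_T(a).$$

The matrix $P_T=\sum_{a_T}J_T(a)J_T(a)^{\mathsf T}$ is an orthogonal projection of rank $Rd_T$. By Hölder's inequality and (5),

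$$\mathbb E_a\|H_T\|_2^2=\Big(\prod_{i\in T}\sigma_i\Big)\operatorname{tr}(Z_kP_T)\le3^kd_T^{-3/8}\cdot2^kR\cdot(Rd_T)^{1/4}.\qquad◀$$

### 3.2 Proof of Theorem 9

We truncate the planted density and use it as a signed measure:

$$\Psi(a,S)=\sum_{T:\,d_T\le U}\chi_T(a,S),\qquad\Phi(f)=\mathbb E_{a\sim\mu}\mathbb E_S\big[\Psi(a,S)\,\mathbf 1[S\in\mathcal G]\,f(a,S)\big].$$

We estimate $\Phi(1)$, $\Phi(F)$ and $\Phi(F-\varepsilon)$. Note that if $d_T\le U$, the $\mu$-mean of a nonnegative function of $a_T$ is at most twice its uniform mean.

**Step 1: $\Phi(1)\ge\Pr[S\in\mathcal G]-3^k\gamma$.** Fix $S$ and a set $T\ne\emptyset$ with $d_T\le U$. We have $\mathbb E_a\chi_T=0$ and $\mathbb E_a|\chi_T|\le2^{|T|}$. Hence $|\mathbb E_{a\sim\mu}\chi_T|\le2^{|T|}\gamma$. The term $T=\emptyset$ contributes $\Pr[S\in\mathcal G]$, and $\sum_T2^{|T|}=3^k$.

**Step 2: $\Phi(F)\le2^{k+1}d_{\max}^2U^{-3/8}$.** Since the weights sum to $1$, it suffices to bound $\Phi(\mathbf 1[a_i\notin S_i])$ for each $i$. If $a_i\notin S_i$, then $\chi_i=-1$, so the terms of $T$ and $T\cup\{i\}$ in $\Psi$ cancel when both are present. Only the sets $T\not\ni i$ with $U/d_i<d_T\le U$ remain.

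By (3), the operator with kernel $\chi_i$ has $L^2$-norm at most $\ell_i^{-1/2}$. Such norms multiply under tensor products. Thus every function $g(S)$ with $|g|\le1$ satisfies

$$\mathbb E_a\big|\mathbb E_S[\chi_T(a,S)g(S)]\big|\le\prod_{j\in T}\ell_j^{-1/2}\le d_T^{-3/8}.$$

Apply this to $g_u(S)=\mathbf 1[S\in\mathcal G,\ u\notin S_i]$ for each $u\in\Omega_i$. A remaining set $T$ contributes at most

$$\sum_{u\in\Omega_i}\mathbb E_{a\sim\mu}\big|\mathbb E_S[\chi_Tg_u]\big|\le2d_i(U/d_i)^{-3/8}.$$

There are at most $2^k$ such sets.

**Step 3: $\Phi(F-\varepsilon)\ge-2\cdot72^kR^{5/4}U^{-1/32}$.** We first rescale the factorization. Restrict all matrices to the span of the ranges of the $Y(S)$. This can only decrease $R$, and there is nothing to prove if the span is zero.

Let $\bar Y$ maximize the determinant over $\operatorname{conv}\{Y(S):S\in\mathcal G\}$. Then $\bar Y\succ0$, and first-order optimality gives $\operatorname{tr}(\bar Y^{-1}Y(S))\le R$. Also $\operatorname{tr}(X(a)\bar Y)\le1$, because $F\le1$. Replace $X$ by $\bar Y^{1/2}X\bar Y^{1/2}$ and $Y$ by $\bar Y^{-1/2}Y\bar Y^{-1/2}$. Now

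$$\operatorname{tr}X(a)\le1\qquad\text{and}\qquad\operatorname{tr}Y(S)\le R.$$

Put $Y(S)=0$ for $S\notin\mathcal G$, and take $G$ and $H_T$ from Lemma 11.

On matrix functions $g$ on $\Omega$, define the operators

$$\Pi_T=\prod_{i\in T}(\mathrm{id}-\mathbb E_{a_i})\prod_{i\notin T}\mathbb E_{a_i},\qquad\Pi=\sum_{T:\,d_T\le U}\Pi_T.$$

If $g$ depends only on $a_T$ and $d_T\le U$, then $\Pi g=g$. For every $g$, the function $\Pi_Tg$ depends only on $a_T$ and satisfies $\mathbb E_a\|\Pi_Tg\|_1\le2^{|T|}\mathbb E_a\|g\|_1$. Consequently,

$$\mathbb E_{a\sim\mu}\|\Pi g\|_1\le2\cdot3^k\,\mathbb E_a\|g\|_1.\tag{6}$$

Since $\Pi_T\varphi(\cdot,S)=\chi_T(\cdot,S)$, the factorization gives

$$\Phi(F-\varepsilon)=\mathbb E_{a\sim\mu}\operatorname{tr}\big(X(a)\,\Pi G(a)\big).$$

Let $H'=\sum_{d_T\le\sqrt U}H_T$ and $G'=H'^{\mathsf T}H'\succeq0$. Each product $H_T^{\mathsf T}H_{T'}$ in $G'$ depends only on $a_{T\cup T'}$, and $d_{T\cup T'}\le U$. Hence $\Pi G'=G'$.

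The difference $G-G'$ is a sum of at most $4^k$ products $H_T^{\mathsf T}H_{T'}$ with $\max\{d_T,d_{T'}\}>\sqrt U$. Lemma 11 and the Cauchy–Schwarz inequality give

$$\mathbb E_a\|G-G'\|_1\le24^kR^{5/4}U^{-1/32}.$$

Write $\Pi G=G'+\Pi(G-G')$. We have $\operatorname{tr}(X(a)G'(a))\ge0$, and $X(a)$ has operator norm at most $1$. So (6), applied to $G-G'$, proves Step 3.

Steps 2 and 3 give

$$\varepsilon\Phi(1)=\Phi(F)-\Phi(F-\varepsilon)\le4\cdot72^kd_{\max}^2R^{5/4}U^{-1/32},$$

and Step 1 completes the proof. ◀

## 4 Formulations of 2-stage IPs

### 4.1 Remainders

Fix $s$ and put $\beta=10^{-4}$. Let $\mathcal Q$ be a finite set of moduli whose least common multiple $M$ is large in terms of $s$. Write $M=M_1\cdots M_k$ as a product of powers of distinct primes, and let $N=\lceil M^{1/16}\rceil$. Since $M\ge k!$, every factor $2^{O(k)}$ is $M^{o(1)}$.

We use the alphabets $\Omega_i=(\mathbb Z/M_i\mathbb Z)^s$ and identify $x\in\mathbb Z^s$ with its tuple of residues. This defines $F(x,S)$.

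▶ **Lemma 12.** *The following hold for any weights $\omega_i$.*

*(a) With probability at least $1-M^{-1/17}$, every $x\in[0,2N)^s$ satisfies $\prod_{i:\,x\notin S_i}M_i>\sqrt M$.*

*(b) Suppose that $M_i\le M^\beta$ for all $i$. Let points $z(x)$ and affine functions $f_S$ satisfy $f_S(z(x))=F(x,S)$ for all $x\in[0,N)^s$ and all $S$. Let sets $K_1,\dots,K_J$ cover these points and have semidefinite formulations of sizes $R_j$ with $\sum_j(R_j+1)\le M^{\beta s}$. Then*

$$\Pr\big[f_S\ge M^{-\beta}\text{ on }K_1\cup\dots\cup K_J\big]\le M^{-\beta}.$$

**Proof.** (a) A fixed $x$ lies in $S_i$ with probability at most $\ell_i/d_i\le2M_i^{-s/4}$. Take a union bound over $x$ and over the sets $T$ with $\prod_{i\in T}M_i\ge\sqrt M$. The failure probability is at most $(2N)^s4^kM^{-s/8}\le M^{-1/17}$.

(b) Let $\mu$ be the distribution of the residues of a uniform $x\in[0,N)^s$, and let $U=M^{s/32}$. If $d_T\le U$, then $M_T=\prod_{i\in T}M_i\le M^{1/32}$. Each residue class modulo $M_T$ contains between $N/M_T-1$ and $N/M_T+1$ elements of $[0,N)$. By the Chinese remainder theorem, $\mu$ is $(U,\gamma)$-uniform with $\gamma=2sM^{-1/32}$.

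Let $\mathcal G$ be the event in the claim and let $\varepsilon=M^{-\beta}$. Lemma 6 gives a factorization as in Theorem 9 with $R\le M^{\beta s}$. Since $d_{\max}\le M^{\beta s}$, we get

$$\Pr[\mathcal G]\le M^{-1/32+o(1)}+M^{(4.25\beta-1/1024)s+o(1)}\le M^{-\beta}.\qquad◀$$

A 2-stage program does not contain the indicator of a residue class as a variable, but it does contain remainders. These suffice, because

$$q\cdot\mathbf 1[u\equiv j\ (\mathrm{mod}\ q)]=1+\big((j-1-u)\bmod q\big)-\big((j-u)\bmod q\big).\tag{7}$$

Let $\mathcal D_q=\{1\}$ if $s=1$, and $\mathcal D_q=[0,q)^s$ otherwise. Define

$$\rho(x)=\big((j-\alpha^Tx)\bmod q\big)_{q\in\mathcal Q,\ \alpha\in\mathcal D_q,\ j\in[0,q)},\qquad P_L=\operatorname{conv}\{\rho(x):x\in[0,L)^s\}.$$

By (7), every function of $\alpha^Tx\bmod q$ is an affine function of $\rho(x)$. By Fourier expansion on $(\mathbb Z/q\mathbb Z)^s$, so is every function of $x\bmod q$. Each $M_i$ divides some $q\in\mathcal Q$. Hence $F(x,S)=f_S(\rho(x))$ for an affine function $f_S$.

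▶ **Lemma 13.** *If $P_N\subseteq K\subseteq\frac12P_{2N}+\frac12P_M$, then $\operatorname{sxc}(K)\ge M^{\beta s/3}$. In particular, this holds for $K=P_N$.*

**Proof.** We distinguish two cases.

**Case 1: some $M_i>M^\beta$.** The indicators of the residue classes modulo $M_i$ are affine in $\rho(x)$. So the points $\rho(x)$ with $x\in[0,\min\{N,M_i\})^s$ are affinely independent. As $K$ is bounded, $\operatorname{sxc}(K)^2\ge\dim K\ge M^{\beta s}-1$.

**Case 2: all $M_i\le M^\beta$.** Take $\omega_i=\log M_i/\log M$. We always have $f_S\ge0$ on $P_M$. By Lemma 12(a), with probability $1-o(1)$ we have $f_S\ge1/2$ on $P_{2N}$, and therefore $f_S\ge1/4$ on $K$. Lemma 12(b) forces $\operatorname{sxc}(K)+1>M^{\beta s}$. ◀

The value $\delta=\beta/4$ works in all the proofs below.

### 4.2 One Row

**Proof of Theorem 2(a).** Let $\mathcal Q$ be the set of the $k$ primes in $(\Delta/2,\Delta]$, so that $M=e^{(1/2+o(1))\Delta}$. Let $\Sigma=\sum_{p\in\mathcal Q}p=\Theta(\Delta^2/\log\Delta)$ and $\omega_p=p/\Sigma$.

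The feasible first-stage values of $\mathcal I_\Delta$ are the $x\in[0,N)$. Let $z(x)$ be the feasible point in which every $w_{p,j}$ takes its smallest value, namely $(N-1+j-x)\bmod p$. Given lists $S_p$, we give $w_{p,j}$ the cost

$$c_{p,j}=1+\mathbf 1[N-1+j\in S_p]-\mathbf 1[N+j\in S_p]\in\{0,1,2\},$$

where membership is read modulo $p$. All other variables have cost $0$. The costs are nonnegative, so the optimum is attained at a point $z(x)$.

At $z(x)$ we have $\sum_jw_{p,j}=\binom p2$. Summing (7) over the distinct elements of $S_p$ gives

$$\sum_jc_{p,j}w_{p,j}=C_p+p\cdot\mathbf 1[x\notin S_p],$$

where $C_p$ depends on $S_p$ but not on $x$. Each list is nonempty and $N\ge p$, so $\mathrm{DEC}=\sum_pC_p$. Hence the affine function

$$f_S(z)=(c^Tz-\mathrm{DEC})/\Sigma$$

satisfies $f_S(z(x))=F(x,S)$.

In the event of Lemma 12(a), the primes missed by any feasible $x$ have product more than $(\Delta/2)^{k/2}$. So there are at least $k/3$ of them, and their sum is at least $k\Delta/6\ge\Sigma/6$. Thus

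$$\mathrm{OPT}-\mathrm{DEC}\ge\Sigma/6.\tag{8}$$

By Lemma 12(b), with probability at least $1-M^{-\beta}$ the relaxation contains a point of cost less than $\mathrm{DEC}+M^{-\beta}\Sigma$. Together with (8), this proves the claim. ◀

**Proof of Theorem 1.** The lower bound is Theorem 2(a) applied to the integer hull itself.

For the upper bound, make $u=Ax$ the only first-stage variable, and treat $-u+Ax=0$ as one more block. The new integer hull is affinely isomorphic to the old one. All blocks have the period $\operatorname{lcm}(1,\dots,\Delta)=e^{(1+o(1))\Delta}$. Lemma 8 with $r=s=1$ gives size $O(3^\Delta n^2)$. ◀

### 4.3 More Rows

**Proof of Theorem 3.** Let $\mathcal Q$ be the set of primes below $\Delta^r$, so that $M=e^{(1+o(1))\Delta^r}$. For $p\in\mathcal Q$, $\alpha\in\mathcal D_p$ and $j\in[0,p)$, consider the equation

$$\alpha^Tx+py+w=b,\qquad b=(N-1)\|\alpha\|_1+j,\tag{9}$$

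with its own variables $y,w\in\mathbb Z_{\ge0}$. There are at most $\Delta^{r(s+2)}$ equations, and the feasible $x$ are exactly those in $[0,N)^s$.

For each pair $(p,\alpha)$, the sum over $j$ of the variables $w$ is at least $\binom p2$. Equality holds exactly when each of them equals $(b-\alpha^Tx)\bmod p$. These equalities define a face of the integer hull. Its projection to the variables $w$ is $P_N$, up to the order of the coordinates. Lemma 13 gives the lower bound for this system.

It remains to reduce the coefficients. Write $\alpha=\sum_{h=0}^{r-1}\Delta^h\alpha_h$ and $p=\sum_{h=0}^{r-1}\Delta^hp_h$ in base $\Delta$. Introduce variables $v_1,\dots,v_{r-1}\ge0$, put $v_r=0$, and replace (9) by the $r$ rows

$$\alpha_0^Tx+p_0y+\Delta v_1+w=b,\qquad\alpha_h^Tx+p_hy+\Delta v_{h+1}-v_h=0\quad(1\le h<r).$$

Multiplying row $h$ by $\Delta^h$ and summing gives back (9). Each $v_h$ is a linear function of $(x,y)$ with nonnegative integer coefficients. So the integer hull changes only by an affine isomorphism. The blocks now have $t=r+1$ and entries bounded by $\Delta$. For $s=1$ we have $\alpha=1$ throughout, so the first stage is identical.

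For the upper bound, all subdeterminants of the $B_i$ are at most $D=\lfloor(\sqrt r\Delta)^r\rfloor$ in absolute value, by Hadamard's inequality. By Cramer's rule, $\operatorname{lcm}(1,\dots,D)$ is a period. Apply Lemma 8. ◀

### 4.4 Arbitrary Second Stages and Mixing Sets

**Proof of Theorem 4.** (a) Let $\mathcal Q$ consist of the absolute values $q\ge2$ of the circuit entries. Then $M=\kappa$, and every $q$ is at most $(\sqrt r\Delta)^r$. For each $q$, choose $B\in\mathcal B$, a circuit $g$ of $B$, and an index $h$ with $g_h=q$. The column $Be_h$ is nonzero, since a zero column occurs only in the circuits $\pm e_h$.

Let $v$ have the entry $sN\|g\|_\infty$ on $\operatorname{supp}g\setminus\{h\}$ and $0$ elsewhere. For $\alpha\in\mathcal D_q$ and $j\in[0,q)$, add the block

$$(Be_h)\alpha^Tx+By=B(je_h+v).$$

Using any one of the chosen pairs $(B,h)$, add for each $i\in[s]$ the block

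$$(Be_h)x_i+By=(N-1)Be_h.$$

We pass to a face by setting variables to zero. In a block of the second kind, we set all variables except $y_h$ to zero. This leaves $y_h=N-1-x_i$, so $x\in[0,N)^s$. In a block of the first kind, we set the variables outside $\operatorname{supp}g$ to zero. Since $g$ is a circuit, the integer solutions are then

$$y=(j-\alpha^Tx)e_h+v+mg,\qquad m\in\mathbb Z.$$

The smallest nonnegative value of $y_h$ is $(j-\alpha^Tx)\bmod q$. It is reached for some $0\le m\le sN$, so the other entries of $y$ are then nonnegative too.

As before, requiring the sum of the $y_h$ over $j$ to equal $\binom q2$ defines a smaller face. It projects onto $P_N$, and Lemma 13 applies.

(b) By Lemma 8, it suffices to show that $\kappa$ is a period of each $B\in\mathcal B$. Extend a given set of independent columns to a basis of columns. Every other column lies in a circuit together with basis columns only, so its coordinates in this basis lie in $\frac1\kappa\mathbb Z$. The columns generate $\mathbb Z^r$, so the same holds for every integer vector. ◀

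**Proof of Theorem 5.** The data are integral, so a point $(x,y)$ of a mixing set satisfies $y_i\ge\lceil(b_i-\lfloor x\rfloor)/q_i\rceil$. Reducing $\lfloor x\rfloor$ modulo $M$ shows that the convex hull is

$$\operatorname{conv}\big\{\big(\xi,(\lceil(b_i-\xi)/q_i\rceil)_i\big):\xi\in[0,M)\big\}+\{(x,y):x\ge0,\ x+q_iy_i\ge0\text{ for all }i\}.$$

This gives a linear formulation of size $M+n+1$.

For the lower bound, take the rows $x+qy_{q,j}\ge j+1$ for $q\in\mathcal Q$ and $j\in[0,q)$. For each $q$, the slacks of these rows sum to at least $\binom q2$. Equality holds exactly when $x$ is an integer and the slack of row $(q,j)$ is $q-1-((j-x)\bmod q)$ for all $j$. So a face of the convex hull maps affinely onto

$$\operatorname{conv}\{(x,\rho(x)):x\in\mathbb Z_{\ge0}\}.$$

Add the inequality $x\le N$ and project out $x$. The resulting set $K$ contains $P_N$. In a convex combination with mean $x\le N$, at least half of the weight lies on values below $2N$. Since $\rho$ has period $M$, we get $K\subseteq\frac12P_{2N}+\frac12P_M$. Lemma 13 completes the proof. ◀

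## 5 Conclusion

For linear and semidefinite formulations, the one-row problem (♠) has worst-case size $2^{\Theta(\Delta)}$ up to a polynomial in $n$. This matches the enumeration of [16] up to the constant in the exponent. For fixed block dimensions, the size is governed by the least common multiple of the circuit entries, provided the second-stage columns generate $\mathbb Z^r$. The lower bounds use only that a short interval looks uniform modulo every small divisor of this multiple.

Our results are not lower bounds on running time, and they do not improve the bound under ETH. They show that an algorithm for (♠) with running time $2^{o(\Delta)}$ cannot consist of solving one relaxation of that size, built without knowing the objective. The constant $\delta$ is small, and we have not determined the base of the exponential.

## A Factorizations

**Proof of Lemma 6.** Consider one nonempty set $K=\pi(Q)$ as in (2). Replace $E$ by the affine hull of $Q$, and take $z_0$ in the relative interior of $Q$. For $z\in E$ and small $\tau>0$, both matrices $\mathcal L(z_0)\pm\tau(\mathcal L(z)-\mathcal L(z_0))$ are positive semidefinite. So every $\mathcal L(z)$ vanishes on $\ker\mathcal L(z_0)$. Restricting to the orthogonal complement of this kernel makes $\mathcal L(z_0)$ positive definite.

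Slater's condition now holds. By semidefinite duality, for every affine $f\ge0$ on $K$ there are $Y\succeq0$ and $y_0\ge0$ such that $f(\pi(z))=\operatorname{tr}(\mathcal L(z)Y)+y_0$ on $E$. This is a factorization with factors $\mathcal L(z)\oplus1$ and $Y\oplus y_0$.

For several sets, use one diagonal block for each. Assign every point to one set that contains it, and put zeros in its other blocks. ◀

## B Upper Bounds

**Proof of Lemma 8.** Let $D=\lfloor(\sqrt r\Delta)^r\rfloor$ and $\Gamma=\lambda\Delta^C$, where $C=C(r,s)$ is large. If $P$ is nonempty, it is the sum of the convex hull of its vertices and the cone $\{z\ge0:\mathcal Az=0\}$.

**First stages of vertices.** Let $(x,y)$ be a vertex. Let $V_i$ be the span of the columns $j$ of $B_i$ with $y_j^{(i)}\ge\Gamma$. By Cramer's rule, $V_i^\perp$ is spanned by integer vectors $\alpha$ with $\|\alpha\|_\infty\le D$. Each of them satisfies

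$$|\alpha^TA_ix-\alpha^Tb_i|\le rtD\Delta\Gamma.$$

Call these linear forms $\alpha^TA_i$ *tight*. Call the coordinate form $x_h$ tight if $x_h<\Gamma$.

Suppose that the tight forms have rank less than $s$. Then they vanish on a nonzero integer vector $v$ with $\|v\|_\infty\le\Delta^{O(1)}$, where the exponent does not depend on $C$. We have $A_iv\in V_i$ for all $i$. Choose a basis of $V_i$ among the columns with $y^{(i)}_j\ge\Gamma$, and solve $B_ig^{(i)}=-\lambda A_iv$ on this basis.

The solution is integral because $\lambda$ is a period. By Cramer's rule and the choice of $C$, all entries of $\lambda v$ and $g^{(i)}$ are at most $\Gamma$ in absolute value. Hence both points $(x,y)\pm(\lambda v,g)$ are feasible, a contradiction.

So $x$ is determined by $s$ tight forms and their values. This leaves at most $(n\lambda t\Delta^{O(1)})^s$ possibilities.

**Second stages of vertices.** Fix such an $x$. Each $y^{(i)}$ is a vertex of the integer hull of $\{y\ge0:B_iy=b_i-A_ix\}$. Let $y$ be any vertex of that hull, with support of size $m$.

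As in [11], different subsets of the support have different column sums, since otherwise $y$ would be the midpoint of two feasible points. Thus $2^m\le(2m\Delta+1)^r$, and $m=O(\min\{t,\log\Delta\})$. Likewise, the columns with $y_j\ge D$ contain no circuit and are therefore independent. So $y$ is determined by the numbers $\min\{y_j,D\}$, and there are $(t\Delta)^{O(\min\{t,\log\Delta\})}$ vertices.

**The formulation.** Use a nonnegative multiplier for each $x$ that occurs in a vertex of $P$, and require these multipliers to sum to $1$. For each such $x$ and each block, split the multiplier of $x$ among the vertices of that block's hull. Adding the cone costs at most $s+nt$ further inequalities. This describes $P$ within the claimed size. ◀

## C Integer Variables

A *mixed-integer semidefinite formulation* of $P$ with $m$ integer variables is a description

$$P=\operatorname{conv}\pi(\{z\in Q:\tau(z)\in\mathbb Z^m\}),$$

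where $Q$ and $\pi$ are as in (2) and $\tau$ is affine. Its size is that of $Q$.

The *covering radius* of a convex body $K$ with respect to a full-rank lattice $\Lambda$ is the least $\varrho$ such that every translate of $\varrho K$ meets $\Lambda$. Reis and Rothvoss [23] prove the following for an absolute constant $C$. In dimension $d$, there is an orthogonal projection $\operatorname{pr}$ onto a subspace of some dimension $e\ge1$ such that $\operatorname{pr}\Lambda$ is a lattice and

$$\operatorname{vol}(\operatorname{pr}K)/\det(\operatorname{pr}\Lambda)\le\big(C\log^3(2d)/\varrho\big)^e.$$

▶ **Lemma 14.** *Let $0<\theta\le1$. Every finite set $Z\subseteq\mathbb Z^m$ has a partition into at most $(2C\log^3(2m)/\theta)^m$ parts with the following property. For each part $Z'$ and each $u\in\operatorname{aff}Z'$, the set $(1-\theta)u+\theta\operatorname{conv}Z'$ contains an integer point.*

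**Proof.** We prove the bound with the exponent $d=\dim\operatorname{aff}Z$ in place of $m$, by induction on $d$. The case $d=0$ is trivial. Translate so that $0\in Z$, and let $\varrho$ be the covering radius of $K=\operatorname{conv}Z$ with respect to $\Lambda=\mathbb Z^m\cap\operatorname{span}Z$. If $\varrho\le\theta$, one part suffices.

Otherwise, take the projection above. The set $\varrho\operatorname{pr}K$ contains a fundamental domain of $\operatorname{pr}\Lambda$. Its translates by the points of $\operatorname{pr}Z$ are disjoint and lie in $(1+\varrho)\operatorname{pr}K$. Hence

$$|\operatorname{pr}Z|\le\big((1+\varrho)C\log^3(2m)/\varrho\big)^e\le\big(2C\log^3(2m)/\theta\big)^e.$$

Apply induction to the fibers of $Z$, which have dimension at most $d-e$. ◀

**Proof of Theorem 2(b).** We keep the notation of Section 4.2. The points $z(x)$ are exactly the feasible points on the face where $\sum_jw_{p,j}=\binom p2$ for all $p$. On these points, $\sum_p\mathbf 1[x\equiv\xi\ (\mathrm{mod}\ p)]$ is affine by (7), and $z(\xi)$ is its unique maximizer. So each $z(x)$ is a vertex of the integer hull. It therefore has a preimage $\hat z(x)\in Q$ with $\tau(\hat z(x))\in\mathbb Z^m$.

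Apply Lemma 14 to the points $\tau(\hat z(x))$ with $\theta=1/12$. For each part $Z_j$, let

$$Q_j=Q\cap\tau^{-1}(\operatorname{aff}Z_j),\qquad K_j=\pi(Q_j).$$

The sets $K_j$ cover all $z(x)$, and each has a formulation of the same size $R$ as $Q$.

Let $S$ be an outcome for which (8) holds, and let $z\in Q_j$. There is a convex combination $\bar z$ of the points $\hat z(x)$ such that $\tau((1-\theta)z+\theta\bar z)$ is integral. This point projects into the integer hull, where $f_S\ge1/6$. Since $f_S(\pi(\bar z))\le1$, we get $f_S(\pi(z))\ge1/12$.

So $f_S\ge1/12$ on all $K_j$ with probability $1-o(1)$. Lemma 12(b) gives

$$(R+1)\big(24C\log^3(2m)\big)^m>M^\beta.$$

For $R\le2^{\delta\Delta}$, this implies $m=\Omega(\Delta/\log\log\Delta)$.

For the upper bound, start from the linear relaxation of $\mathcal I_\Delta$. For each $p$, add variables $v_{p,u}\ge0$ for $u\in[0,p)$ with sum $1$. For each binary digit, require the sum of the $v_{p,u}$ over all $u$ with that digit equal to $1$ to be an integer. This forces $v_p$ to be a unit vector. Finally, require

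$$\Big(x-\sum_uu\,v_{p,u}\Big)\Big/p\in\mathbb Z,\qquad w_{p,j}\ge\sum_u\big((N-1+j-u)\bmod p\big)v_{p,u}.$$

Then $x$ is an integer. For fixed $x$, each pair $(y_{p,j},w_{p,j})$ ranges over the convex hull of its integer solutions. The formulation has polynomial size and $O(k\log\Delta)=O(\Delta)$ integer variables. ◀
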